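# On the Limit of the Coordinate Descent Method as a Function of the Starting Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Luo and Tseng proved that cyclic coordinate descent converges for a class of box-constrained convex problems whose optimal solutions need not be unique. The method thus selects a solution, and we ask how stable this selection is. Under their assumptions, the limit is a Hölder continuous function of the starting point on every sufficiently low level set. We show that the exponent can be arbitrarily small, even for convex quadratic programs of one fixed size. Its worst-case order at that size is $1-\rho$, where $\rho$ is the linear rate of convergence.

For quadratic costs, the limit is affine on a dense union of subintervals of any segment of starting points, yet it can be nondifferentiable on all but an arbitrarily small fraction of the segment. It is rational when the data and the starting point are rational, yet for one fixed problem it is undecidable whether a given coordinate of it vanishes. For suitable smooth costs whose Hessians are arbitrarily close to a constant, the limit can be nowhere differentiable along a segment, or can trace a space-filling curve.

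**KEY WORDS:** Coordinate descent, convex quadratic programming, Hölder continuity, solution selection, undecidability.

## 1. Introduction

Many problems in optimization, among them nonnegative least squares and the duals of quadratic and entropy programs, have the form

$$
\text{Minimize } \ g(E^Tx)+\langle b,x\rangle \quad \text{subject to } \ x\ge 0, \tag{1.1}
$$

with $g$ strictly convex. Coordinate descent has been applied to them at least since Hildreth [Hil57]. When the rows of $E$ are dependent, the optimal solutions can form a polyhedron of high dimension. Luo and Tseng showed that the iterates nevertheless converge, first for quadratic $g$ [LuT91] and then for smooth $g$ with positive curvature at the optimum [LuT92]. The rate is linear [LuT92], [WaL14]. For general smooth convex costs, convergence can fail [BoP22].

The theorem of Luo and Tseng defines a map $\Phi$ from starting points to optimal solutions. Their proof compares a trajectory with a fixed optimal solution. It is natural to ask whether two trajectories can also be compared, so that $\Phi$ is Lipschitz continuous. This is true for gradient projection with a small constant stepsize, which is nonexpansive. It is also true for coordinate descent on an unconstrained quadratic, where $\Phi$ is affine [Kel65]. Recent results on differentiating the output of an algorithm assume nondegeneracy and uniqueness [BKM22], or a contraction property [BPV22]. We know of no earlier work that determines the regularity of $\Phi$ when there are both bounds and multiple solutions.

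In this paper we show that $\Phi$ can be very irregular. Interpolating between the rate of convergence and the Lipschitz constant of one iteration gives a Hölder exponent. We prove that this exponent is optimal up to a constant factor for quadratic programs of a certain fixed size. We also show that a coordinate of $\Phi$ can equal

$$
\sup_{j\ge0}\ \rho^j\max\{0,\psi(\tau^j(\theta))\}\qquad\text{or a multiple of}\qquad \sum_{j\ge0}\rho^j\psi(\tau^j(\theta)),
$$

where $\theta$ parametrizes the starting point and $\tau,\psi$ are chosen freely from a large class of piecewise affine maps. The supremum arises from a quadratic cost. The sum arises after a small smooth perturbation of the cost, and a conservation law shows that some such sums cannot arise from any quadratic cost. Thus the quadratic approximation used in [LuT92] is accurate enough to decide convergence, but not the regularity of the limit.

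Our construction combines three known ideas. Strict contractions can be written as products of orthogonal projections in a larger space (see [Oik99]). Reflection in an orthant can be expressed through running extrema [HaR81], and oblique reflection can be ill behaved [BEK91]. Finally, a convergent linear iteration can diverge when its components are updated asynchronously [ChM69]. We show how to sustain such an instability inside an exact, cyclic, linearly convergent descent method.

## 2. Algorithm Description and Main Results

Consider the problem

$$
\text{Minimize } \ f(x)=g(E^Tx)+\langle b,x\rangle\quad\text{subject to } \ x\in\mathcal X=\{x\mid l\le x\le c\}. \tag{P}
$$

Here $E$ is an $n\times m$ matrix without zero rows, the bounds may be infinite, and $g:\Re^m\to(-\infty,\infty]$ is closed and convex. We adopt the standing assumptions of [LuT92].

**Assumption A.** The interior of $\mathrm{dom}(g)$ is nonempty. On it, $g$ is strictly convex and twice continuously differentiable, and $g$ tends to $\infty$ at its boundary. The optimal solution set $\mathcal X^*$ is nonempty.

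The vector $t^*=E^Tx^*$ is then the same for all $x^*\in\mathcal X^*$.

**Assumption B.** The matrix $\nabla^2g(t^*)$ is positive definite.

**Cyclic Coordinate Descent Iteration.** Given $x^r\in\mathcal X$, define $x^{r+1}=T(x^r)$ by

$$
x_i^{r+1}=\arg\min_{l_i\le s\le c_i}f(x_1^{r+1},\dots,x_{i-1}^{r+1},s,x_{i+1}^r,\dots,x_n^r),\qquad i=1,\dots,n.
$$

By the main theorem of [LuT92], the limit $\Phi(x)=\lim_rT^r(x)$ exists and lies in $\mathcal X^*$ for every feasible $x$ of finite cost.

Let $f^*$ be the optimal value, and let $\mathcal X_\zeta=\{x\in\mathcal X\mid f(x)\le f^*+\zeta\}$. We call $\Phi$ *$\alpha$-Hölder on a set* if $\|\Phi(x)-\Phi(y)\|\le K\|x-y\|^\alpha$ for some $K$ and all $x,y$ in the set with $\|x-y\|\le1$. It is *$\alpha$-Hölder at $x$* if this holds with $x$ fixed and $y$ near $x$.

We first record two positive results, against which the examples should be measured.

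**Proposition 1.** *Let $\zeta>0$ be sufficiently small, or arbitrary if $g$ is finite and strongly convex on $\Re^m$. There exist $K>0$, $\rho\in(0,1)$ and $L\ge1$ such that*

$$
\|T^r(x)-\Phi(x)\|\le K\rho^r,\qquad \|T^r(x)-T^r(y)\|\le KL^r\|x-y\| \tag{2.1}
$$

*for all $x,y\in\mathcal X_\zeta$ and all $r$. Whenever (2.1) holds, $\Phi$ is Hölder on $\mathcal X_\zeta$ with exponent $\log(1/\rho)/\log(L/\rho)$. If $g$ is quadratic, one can take $L=n^n$.*

**Proposition 2.** *Let $g$ be quadratic.*

*(a) There is a countable family of affine maps such that, at each point of $\mathcal X$, $\Phi$ agrees with one of them. If the data are rational, these maps have rational coefficients.*

*(b) Every nondegenerate segment in $\mathcal X$ contains a nondegenerate subsegment on which $\Phi$ is affine.*

Our examples have the form

$$
\text{Minimize } \ g(E^Tx)\quad\text{subject to } \ x_i\ge0\ \text{ for certain } i. \tag{2.2}
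$$

When $g(t)=\frac12\|t\|^2$, we call (2.2) a *least squares problem*. In that case $T$ and $\Phi$ are positively homogeneous.

A *hinge map* on $[0,1]^k$ is a map $\theta\mapsto A\min\{0,H(\theta,1)\}$, where $A,H$ are matrices and the minimum is taken componentwise. Since $s=\min\{0,s\}-\min\{0,-s\}$, affine maps are hinge maps. So is any continuous univariate function with finitely many affine pieces, composed with an affine function of $\theta$.

The main results are the following.

**Theorem 1.** *Let $\tau:[0,1]^k\to[0,1]^k$ and $\psi:[0,1]^k\to\Re^p$ be hinge maps, and let $\rho\in(0,1)$.*

*(a) If $p=1$, there are a least squares problem and an affine family of feasible starting points $x^0(\theta)$, $\theta\in[0,1]^k$, such that one coordinate of $\Phi(x^0(\theta))$ equals*

$$
\sup_{j\ge0}\ \rho^j\max\{0,\psi(\tau^j(\theta))\}.
$$

*If $\tau,\psi,\rho$ have rational data, so do the problem and the family.*

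*(b) For every $\epsilon\in(0,1)$, there are a problem (2.2), with $g\in C^\infty(\Re^m)$, $\nabla g(0)=0$ and $\|\nabla^2g-I\|\le\epsilon$ everywhere, and an affine family of feasible starting points $x^0(\theta)$, such that $p$ coordinates of $\Phi(x^0(\theta))$ form a fixed positive multiple of*

$$
\sum_{j\ge0}\rho^j\psi(\tau^j(\theta)).
$$

**Theorem 2.** *There exist integers $n,m$ and a constant $\kappa$ with the following property. For values $\rho<1$ arbitrarily close to $1$, there is a least squares problem with an $n\times m$ matrix $E$ such that:*

*(a) $\|T^r(x)-\Phi(x)\|\le K\rho^r\|E^Tx\|$ for all $x\in\mathcal X$ and all $r$, where $K$ depends on the problem.*

*(b) If $\alpha>\kappa(1-\rho)$, then $\Phi$ is not $\alpha$-Hölder on any neighborhood in $\mathcal X$ of the optimal solution $0$.*

For these problems, Proposition 1 gives the exponent $\log(1/\rho)/\log(n^n/\rho)$. Since $n$ is fixed, the two bounds agree up to a constant factor.

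Section 3 develops the tools, Section 4 proves the theorems, and Section 5 gives applications. The propositions are proved in the appendices. Norms are Euclidean unless otherwise stated, and $e_i$ denotes a coordinate vector.

## 3. Technical Preliminaries

In a least squares problem, minimizing over an unconstrained coordinate projects $t=E^Tx$ onto the orthogonal complement of the corresponding row of $E$. We say that a list of nonzero rows in $\Re^m$ *realizes* an $N\times N$ matrix $Q$ if these projections, applied in order, map every $(z,z')\in\Re^N\times\Re^{m-N}$ to $(Qz,0)$.

The first lemma is a version of a known fact [Oik99]. We include a proof, by the usual dilation and small-angle arguments, because we need rational data.

**Lemma 1.** *Every $N\times N$ matrix $Q$ with $\|Q\|<1$ is realized by a list of rows in $\Re^{6N}$. The rows can be chosen rational if $Q$ is rational.*

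**Proof:** Choose angles $0=\varphi_0<\dots<\varphi_k=\pi/2$ with rational sines and cosines. Space them so finely that $\vartheta=\prod_i\cos(\varphi_i-\varphi_{i-1})$ satisfies $\vartheta^2>\|Q\|$.

Let $V$ be an isometry from a subspace $U$ onto a subspace orthogonal to $U$. Project successively onto

$$
\{\cos\varphi_i\,u+\sin\varphi_i\,Vu\mid u\in U\},\qquad i=0,\dots,k.
$$

The result is the projection onto $U$ followed by $\vartheta V$.

Put $Q'=Q/\vartheta^2$, and write $I-Q'^TQ'=S^TS$ with $S$ of size $4N\times N$. For rational $Q$, symmetric Gaussian elimination and the four-square theorem give a rational $S$. Apply the preceding construction to $(z,0,0)\mapsto(0,Q'z,Sz)$ and then to $(0,z,0)\mapsto(z,0,0)$. The composition maps $(z,z')$ to $(Qz,0)$.

Finally, projection onto a subspace is a product of hyperplane projections, whose normals form an orthogonal basis of its complement. A rational subspace has a rational basis of this kind. **Q.E.D.**

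Given $Q$ and an index set $J$, consider the *latch recursion*

$$
z_i^{r+1}=\begin{cases}\min\{z_i^r,(Qz^r)_i\},&i\in J,\\ (Qz^r)_i,&i\notin J.\end{cases} \tag{3.1}
$$

We call the components in $J$ *latches*. The next lemma embeds (3.1) in coordinate descent.

**Lemma 2.** *Let $Q$ have spectral radius less than $1$ and be realized by a list of rows. Form the least squares problem whose rows are $-e_i$, $i\in J$, with variables $q_i\ge0$, followed by that list, with unconstrained variables. Put $q_i=0$ for $i\notin J$.*

*There is a linear map $z^0\mapsto x^0\in\mathcal X$, rational if the rows are, such that*

$$
E^Tx^{r+1}=(Q(z^{r+1}-z^r),0),\qquad q^{r+1}=Qz^r-z^{r+1}. \tag{3.2}
$$

*Moreover, $z^r$ converges, and the limits satisfy $q^\infty=(Q-I)z^\infty$.*

**Proof:** A vector orthogonal to all rows of the list is fixed by their projections, and hence is zero. These rows therefore span $\Re^m$. Using only their variables, we can choose $x^0$ linearly so that $q^0=0$ and $E^Tx^0=((Q-I)z^0,0)$.

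We show by induction that $q+t=Qz^r-z^r$ at the start of iteration $r$, omitting the zero components of $t$. Minimizing over $q_i$ gives

$$
(q_i,t_i)\ \mapsto\ (\max\{q_i+t_i,0\},\ \min\{q_i+t_i,0\}). \tag{3.3}
$$

After these steps, $t=z^{r+1}-z^r$ and $q=Qz^r-z^{r+1}$. The remaining steps multiply $t$ by $Q$. This proves (3.2) and completes the induction.

Since $q^r$ converges and $E^Tx^r\to0$, the last assertion follows from the invertibility of $Q-I$. **Q.E.D.**

A latch can only decrease. We now remove this restriction by placing a small signal on top of a decreasing offset.

A *program* consists of a matrix $W$ with $\|W\|<1$ and a $P$-periodic table of instructions. At time $r$, each register $y_i$ executes one of

$$
\textit{hold}:\ y_i^{r+1}=y_i^r,\qquad \textit{copy}:\ y_i^{r+1}=(Wy^r)_i,\qquad \textit{min}:\ y_i^{r+1}=\min\{y_i^r,(Wy^r)_i\}.
$$

A family of runs is *$\rho$-bounded* if there is a single constant $K$ such that

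$$
\begin{aligned}
(Wy^r)_i-y_i^r&\le K\rho^{\lfloor r/P\rfloor}\quad\text{at every copy},\\
y_i^r-(Wy^r)_i&\le K\rho^{\lfloor r/P\rfloor}\quad\text{at every hold}.
\end{aligned}\tag{3.4}
$$

A sequence $\chi^r$ is *$\rho$-periodic* if $\chi^{r+P}=\rho\chi^r$ for all $r$.

**Lemma 3.** *Let $\rho\in(0,1)$, and consider a $\rho$-bounded family of runs. There are a $\rho$-periodic sequence $\bar z^r$ and a matrix*

$$
Q=\begin{pmatrix}W&*\\0&*\end{pmatrix},\qquad\|Q\|<1,
$$

*such that $z^r=\bar z^r+(y^r,0)$ satisfies (3.1) for every run in the family, with the first block as latches. Every real $\rho$-periodic sequence is a linear function of $z^{r+1}-z^r$, and the same function serves for all runs. If $W$ and $\rho$ are rational, so are $Q$ and $\bar z^0$.*

**Proof:** Choose a positive, strictly decreasing, $\rho$-periodic sequence $a^r$, indexed by all integers. The *clock* $s^r=a^re_{r\bmod P}\in\Re^P$ satisfies $s^{r+1}=Ss^r$, where $S$ is a weighted cyclic shift with $\|S\|<1$. Every $\rho$-periodic sequence is a linear function of $s^r$, and hence of $s^{r+1}-s^r=(S-I)s^r$.

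Choose $K'$ so that both $K'a^r$ and $K'(a^{r-1}-a^r)$ are at least $K\rho^{\lfloor r/P\rfloor}$ for all $r$. Extend the instruction table periodically to negative times. If register $i$ never copies, put $\bar y_i^r=0$. Otherwise put $\bar y_i^r=K'a^{r'}$, where $r'<r$ is its latest copy time. Define

$$
\beta_i^r=\begin{cases}\bar y_i^r+K'a^r&\text{at a hold},\\ \bar y_i^{r+1}&\text{at a copy or a min}.\end{cases}
$$

The sequence $\beta^r-W\bar y^r$ is $\rho$-periodic, so it equals $Cs^r$ for some matrix $C$. Put

$$
Q=\begin{pmatrix}W&\delta C\\0&S\end{pmatrix},\qquad \bar z^r=(\bar y^r,s^r/\delta),
$$

with $\delta>0$ small enough that $\|Q\|<1$.

Latch $i$ now takes the smaller of $\bar y_i^r+y_i^r$ and $\beta_i^r+(Wy^r)_i$. By (3.4), this is the first number at a hold and the second at a copy. At a min, the two offsets coincide. In each case the result is $\bar y_i^{r+1}+y_i^{r+1}$. For rational $W$ and $\rho$, all choices can be made rational. **Q.E.D.**

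The last preliminary is an amplifier that can be erased exactly.

**Lemma 4.** *There is a rational $8\times8$ matrix $R$ with $\|R\|<1$ and $R^4=0$, together with a finite table of copies and holds for $W=R$, called the pump, with these properties:*

*(a) Registers $3,\dots,8$ always hold. In the last step, registers $1$ and $2$ both copy.*

*(b) If registers $3,\dots,8$ are zero, the pump multiplies $(y_1,y_2)$ by a rational matrix $G$. This matrix has an eigenvalue $\lambda<-1$ with an eigenvector $\hat e$ satisfying $\hat e_1=1$, and $|(G^j)_{11}|\to\infty$.*

**Proof:** Let $Z$ be the nilpotent shift on $\Re^4$, written in an orthonormal Hadamard basis with first vector $\frac12(1,1,1,1)$. Then $\|Z\|=1$, $Z^4=0$ and $Z_{11}=3/4$. Put

$$
R=Z\otimes\frac7{10}\begin{pmatrix}1&-1\\1&1\end{pmatrix}.
$$

Its norm is $7\sqrt2/10<1$, and its leading $2\times2$ block is

$$
R_0=\frac{21}{40}\begin{pmatrix}1&-1\\1&1\end{pmatrix}.
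$$

The pump consists of $\nu$ copies of register 2, then $\nu$ copies of register 1, and then one simultaneous copy of both.

As $\nu\to\infty$, the first stage sets $y_2=\frac{21}{19}y_1$ and the second sets $y_1=-\frac{21}{19}y_2$. Multiplication by $R_0$ then gives

$$
G\ \to\ \begin{pmatrix}-(21/19)^2&0\\ *&0\end{pmatrix}.
$$

For large $\nu$, the matrix $G$ therefore has a simple real eigenvalue $\lambda<-1$ and a second eigenvalue of modulus less than $1$. The spectral projector for $\lambda$ has $(1,1)$ entry close to $1$. This gives (b). **Q.E.D.**

## 4. Analysis of the Limit

We first construct a program that iterates $\tau$.

**Lemma 5.** *Let $\tau,\psi,\rho$ be as in Theorem 1. There are a program, a number $\eta>0$, and a $\rho$-bounded family of runs, with $y^0$ affine in $\theta\in[0,1]^k$, such that:*

*(a) At a fixed position in period $j$, a group $w$ of $p$ registers changes from $0$ to $\eta^2\rho^j\psi(\tau^j(\theta))$.*

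*(b) One register $o$, whose column in $W$ is zero, converges to $-\eta^3\sup_j\rho^j\max\{0,\psi_1(\tau^j(\theta))\}$. All other registers converge to $0$.*

*The construction preserves rationality.*

**Proof:** Choose a common matrix $H$ such that

$$
\rho\,(\tau(\theta),1)=A\min\{0,H(\theta,1)\},\qquad \psi(\theta)=A'\min\{0,H(\theta,1)\}.
$$

By homogeneity, the vectors $u^j=\rho^j(\tau^j(\theta),1)$ satisfy

$$
u^{j+1}=A\min\{0,Hu^j\},\qquad \rho^j\psi(\tau^j(\theta))=A'\min\{0,Hu^j\}.
$$

Take $k+1$ amplifiers from Lemma 4, and let $u$ denote the vector of their first registers. Add groups of registers $h,v,w$ and a single register $o$. The corresponding components of $Wy$ are

$$
h:\ \eta Hu,\qquad v:\ \eta Ah,\qquad w:\ \eta A'h,\qquad o:\ -\eta w_1.
$$

On the $i$-th amplifier, $Wy$ is $R$ times the contents of that amplifier, plus $\eta'v_ie_1$.

Fix $\eta>0$ so small that $\|W\|<1$ whenever $|\eta'|\le\eta$. Choose $j_0$ such that $\Gamma=(G^{j_0})_{11}$ satisfies $|\Gamma|\ge\eta^{-3}$, and put $\eta'=1/(\eta^2\Gamma)$.

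Initially $u=(\theta,1)$ and all other registers are zero. Suppose that period $j$ begins with $u=u^j$ and $h=v=w=0$. It runs as follows, with all unmentioned registers holding.

1. The registers $h$ execute min, giving $h=\eta\min\{0,Hu^j\}$.
2. All amplifier registers copy four times. They become zero, because $v=0$ and $R^4=0$.
3. The registers $v,w,h$ copy simultaneously. Now $v=\eta^2u^{j+1}$, $w=\eta^2\rho^j\psi(\tau^j(\theta))$ and $h=0$.
4. The registers $u,v,w$ copy, while $o$ executes min. Now $u=u^{j+1}/\Gamma$ and $v=w=0$.
5. Each amplifier runs the pump $j_0$ times, giving $u=u^{j+1}$.

This proves (a) and the formula in (b).

Since $\tau$ maps the cube into itself, all registers except $o$ are $O(\rho^j)$ during period $j$, uniformly in $\theta$. So is $Wy$. The register $o$ is nonpositive and never copies. Hence (3.4) holds. **Q.E.D.**

**Proof of Theorem 1:** (a) Apply Lemmas 5, 3, 1 and 2 in turn. Only the $o$ component of $z^\infty$ can be nonzero, and the corresponding column of $Q$ vanishes. Hence $q_o^\infty=-z_o^\infty$. Multiplying the starting points by $\eta^{-3}$ gives the result.

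(b) Apply Lemmas 5 and 3 with $\sqrt\rho$ in place of $\rho$. Let $\Delta^r=w^{r+1}-w^r$ be the increment of the program registers $w$. Let $\chi^r=\rho^{j/2}$ when $r$ is step 3 of period $j$, and let $\chi^r=0$ otherwise. Both $\chi^r$ and $\bar z^{r+1}-\bar z^r$ are $\sqrt\rho$-periodic. By Lemma 3, both $\chi^r$ and $\Delta^r$ are therefore linear functions of $z^{r+1}-z^r$.

Enlarge $Q$ by $2p$ components that are not latches and have zero columns. Choose their rows so that the corresponding components of $Q(z^{r+1}-z^r)$ are

$$
t_i^\pm=\delta(\Delta_i^r\pm\chi^r),\qquad i=1,\dots,p.
$$

For small $\delta>0$ we still have $\|Q\|<1$. Form the least squares problem given by Lemmas 1 and 2, and scale its starting points so that $\|E^Tx^0\|\le1/2$. This multiplies all $t_i^\pm$ by one positive constant.

Now adjoin $p$ further components $t_i^\circ$ to $t$. For each $i$, append four unconstrained variables, initially zero, with rows

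$$
e_i^\circ,\qquad e_i^+,\qquad e_i^-,\qquad e_i^\circ. \tag{4.1}
$$

Replace the cost by

$$
g(t)=\tfrac12\|t\|^2-\epsilon'\,\Omega(t)\sum_{i=1}^p t_i^\circ\big((t_i^+)^2-(t_i^-)^2\big),
$$

where $\Omega$ is smooth, compactly supported, and equal to $1$ on the unit ball. Choose $\epsilon'\in(0,1)$ so small that $\|\nabla^2g-I\|\le\epsilon$. Then $g$ is strongly convex with minimum at $0$, so Assumptions A and B hold.

While $t^\circ=0$, the steps along the old rows are unchanged. The four steps (4.1) successively set

$$
t_i^\circ=\epsilon'\big((t_i^+)^2-(t_i^-)^2\big),\qquad t_i^+=0,\qquad t_i^-=0,\qquad t_i^\circ=0.
$$

To verify this, note that along the described trajectory the norm of the old components never increases, and $\|t^\circ\|\le1/4$. Thus $\Omega=1$ near every point visited. Each stated value makes the relevant partial derivative zero, and so is the unique line minimizer.

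Erasing $t^\pm$ does not affect $q$ or the next product by $Q$, because the corresponding columns vanish. Hence, in iteration $r$, the first variable in (4.1) increases by a fixed positive multiple of

$$
(\Delta_i^r+\chi^r)^2-(\Delta_i^r-\chi^r)^2=4\chi^r\Delta_i^r.
$$

By Lemma 5(a), these terms sum to $4\eta^2\sum_j\rho^j\psi_i(\tau^j(\theta))$. **Q.E.D.**

The size of the preceding construction grows as $\rho\to1$. To keep the size fixed, we use a clock that decays quickly and recharge it at long intervals from a slow oscillator.

**Proof of Theorem 2:** Let $\ell$ be the length of the pump, and let $P$ be a large multiple of $\ell$. We construct a latch recursion directly.

*The slow oscillator.* Let $d_1,d_2\in\Re^2$ be unit vectors with $\langle d_1,d_2\rangle=1/2$. In coordinates $(s,v)\in\Re^2\times\Re$, the projections for the rows $(-\eta d_1,1)$ and $(-\eta d_2,1)$ map $(s,0)$ to $(As,\eta\langle d_2,As\rangle)$, where

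$$
A=I-\eta^2(d_1d_1^T+d_2d_2^T-d_2d_1^T)+O(\eta^4).
$$

The matrix in parentheses has trace $3/2$ and determinant $3/4$. Thus $A$ has eigenvalues $\rho e^{\pm i\omega}$ with

$$
1-\rho=\tfrac34\eta^2+O(\eta^4),\qquad \omega=\tfrac{\sqrt3}4\eta^2+O(\eta^4).
$$

By continuity we can choose a small $\eta$ for which $\omega=2\pi/P$. Then $\rho\to1$ as $P\to\infty$.

In two further coordinates $(s',v')$, the row $(-\eta',1)$ with $1+\eta'^2=1/\rho$ maps $(s',0)$ to $(\rho s',\eta'\rho s')$.

Let $s,v,s',v'$ evolve by these two linear maps, and put $\sigma=\rho^P$. Since $A$ has nonreal eigenvalues, we can choose initial values so that

$$
\frac{v^r+v'^r}{2}=\rho^{r+1}\left(1+\frac{1-\cos(\omega(r+1))}{\sigma(1-\cos\omega)}\right),\qquad r\ge0.
$$

The right side equals $\sigma^j$ when $r+1=jP$, and is at least $\sigma^j$ when $jP<r+1<(j+1)P$. Consequently the latch

$$
p^0=1,\qquad p^{r+1}=\min\{p^r,(v^r+v'^r)/2\} \tag{4.2}
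$$

satisfies $p^r=\sigma^{\lfloor r/P\rfloor}$.

*The fast clock.* Define the sequence $\gamma_r$ by $\gamma_0=1$ and $\gamma_{r+1}=\gamma_r/2+p^r-p^{r+1}$. Then $\gamma_r\to0$ and

$$
\gamma_r\ge(1-\sigma)2^{-P}\rho^r. \tag{4.3}
$$

Let $S$ be half the cyclic shift on $\Re^\ell$, with coordinates numbered from $0$. Set

$$
w^0=e_0,\qquad w^{r+1}=Sw^r+\tfrac12(I-S)e_0\,p^r. \tag{4.4}
$$

Since $p$ changes only at multiples of $\ell$, induction gives $2w^r=p^re_0+\gamma_re_{r\bmod\ell}$.

Call a sequence *available* if it is a constant times $p^r$ plus an $\ell$-periodic sequence times $\gamma_r$, with coefficients independent of $P$. Every available sequence is a linear function of $(p^r,w^r)$, and this function does not depend on $P$.

*The amplifier.* Put $a^r=p^r+\gamma_r$, so that $a^{r+1}=a^r-\gamma_r/2$. Repeat the instructions of the pump periodically. For $i=1,2$, put $\bar u_i^0=a^0$ and

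$$
(\bar u_i^{r+1},\beta_i^r)=\begin{cases}(a^{r+1},\ a^{r+1})&\text{if $i$ copies at time $r$},\\ (\bar u_i^r,\ \bar u_i^r+\gamma_r)&\text{if $i$ holds at time $r$}.\end{cases}
$$

By Lemma 4(a), $\bar u_i^r=a^{r-k}$ for some $k$ between $0$ and $r\bmod\ell$, depending only on $i$ and $r\bmod\ell$. Also $a^{r-k}=p^r+2^k\gamma_r$ for $-1\le k\le r\bmod\ell$. Hence the components of $\bar u^r$ and $\beta^r$ are available, and we can write

$$
\beta^r-R_0\bar u^r=C(p^r,w^r),\qquad \bar u_1^r=C'(p^r,w^r)
$$

with fixed linear maps $C,C'$. Introduce three more latches by

$$
\begin{aligned}
u^{r+1}&=\min\{u^r,\ R_0u^r+\mu C(p^r,w^r)\},\\
o^{r+1}&=\min\{o^r,\ \mu(u_1^r-\mu C'(p^r,w^r))\}.
\end{aligned}\tag{4.5}
$$

With $u^0=\mu\bar u^0$ and $o^0=0$, the solution is $u^r=\mu\bar u^r$ and $o^r=0$. Every component of this reference solution tends to zero.

*The problem.* Let $Q_F$ act on $(v,v',p,w,u,o)$ by sending $v,v'$ to zero and using the linear expressions in (4.2), (4.4) and (4.5) for the other components.

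At $\mu=0$, its nonzero blocks have disjoint inputs and disjoint outputs. Their norms are at most $1/\sqrt2$, $3/4$ and $\|R_0\|<1$. We can therefore fix $\mu>0$ with $\|Q_F\|<1$. The matrix $Q_F$ does not depend on $P$.

Realize $Q_F$ by Lemma 1, leaving $s,s'$ untouched, and append the three oscillator rows. This realizes the matrix $Q$ of the whole recursion, which is block triangular with spectral radius less than $1$. Lemma 2 gives a least squares problem whose size does not depend on $P$.

*Part (a).* Take $P$ so large that $\rho>\max\{\|Q_F\|,1/2\}$. From any starting point $x$, the $s,s'$ components of $t$ are multiplied in each iteration by $A$ and $\rho$, respectively. Hence they, and the $v,v'$ components, are $O(\rho^r\|E^Tx\|)$.

The steps (3.3) do not increase the absolute value of any component of $t$. The remaining components are thus contracted by the factor $\|Q_F\|<\rho$, up to an input of order $\rho^r\|E^Tx\|$. It follows that $\|E^Tx^r\|=O(\rho^r\|E^Tx\|)$. A step along row $E_i$ has length at most $\|t\|/\|E_i\|$, and summing these lengths proves (a).

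*Part (b).* Perturb $u^0$ by $\delta\hat e$, and write $u^r=\mu\bar u^r+\xi^r$. In the reference solution, the two arguments of each minimum for $u$ differ by at least $\mu\gamma_r/2$. Therefore, as long as $\|\xi^r\|\le\mu\gamma_r/4$, the perturbation $\xi^r$ follows the instructions of the pump. During that time,

$$
\xi^{j\ell}=\delta\lambda^j\hat e,\qquad \|\xi^r\|\le K_0\delta|\lambda|^{r/\ell}
$$

for a constant $K_0$.

For odd $j$, take $\delta_j=\kappa_0\rho^{j\ell}|\lambda|^{-j}$. By (4.3), a sufficiently small $\kappa_0>0$, independent of $j$, keeps the required inequality valid through time $j\ell$. Since $o$ never increases,

$$
o^\infty\le o^{j\ell+1}\le\mu\delta_j\lambda^j=-\mu\kappa_0\rho^{j\ell}.
$$

By Lemma 2 and the invertibility of $Q-I$, the limit of coordinate descent changes by at least a constant times $\rho^{j\ell}$. The starting point changes by $O(|\lambda|^{-j})$.

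Thus $\Phi$ is not $\alpha$-Hölder at the reference starting point if $\rho^\ell|\lambda|^\alpha>1$. Since $\log(1/\rho)\le2(1-\rho)$, we can take $\kappa=2\ell/\log|\lambda|$. By homogeneity, such starting points occur arbitrarily near $0$. **Q.E.D.**

## 5. Applications to Quadratic and Nearly Quadratic Costs

Let $\Lambda(s)$ be the distance from $s$ to the nearest even integer, and let $\mathrm{sat}(s)=\min\{1,\max\{0,s\}\}$. We use the identity $\Lambda(N\Lambda(s))=\Lambda(Ns)$, valid for integers $N$.

First, the dense set of affine intervals supplied by Proposition 2(b) can have very small measure.

**Corollary 1.** *For all $\alpha,\epsilon\in(0,1)$, there are a least squares problem and a segment of starting points with the following property. At every point of a subset occupying at least a fraction $1-\epsilon$ of the length of the segment, the restriction of $\Phi$ to the segment is not $\alpha$-Hölder, and hence not differentiable.*

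**Proof:** Choose $\rho\in(0,1)$ with $\rho^2>2^{-\alpha}$. Apply Theorem 1(a) with

$$
\tau(\theta_1,\theta_2)=(\Lambda(2\theta_1),\rho\theta_2),\qquad \psi(\theta)=\theta_2-\theta_1.
$$

On the segment $\theta=(s,\delta)$, where $\delta=\epsilon(1-\rho)$, one coordinate of the limit is

$$
\phi(s)=\sup_j\rho^j\max\{0,\ \delta\rho^j-\Lambda(2^js)\}.
$$

Each map $s\mapsto\Lambda(2^js)$ preserves Lebesgue measure on $[0,1]$. Hence the set where $\phi>0$ has measure at most $\sum_j\delta\rho^j=\epsilon$.

Suppose that $\phi(s)=0$. For each $j\ge1$ there is an $s_j\in[0,1]$ within $2^{-j}$ of $s$ with $\Lambda(2^js_j)=0$. Then

$$
\frac{|\phi(s_j)-\phi(s)|}{|s_j-s|^\alpha}\ge\delta(2^\alpha\rho^2)^j\to\infty.\qquad\textbf{Q.E.D.}
$$

Next, the limit can be approximated at a linear rate but cannot in general be found exactly.

**Corollary 2.** *There are a rational least squares problem and an index $i$ such that no algorithm decides, given a rational feasible $x$, whether $\Phi_i(x)=0$. In particular, although $\Phi(x)$ is rational for every such $x$, no algorithm always outputs it as a vector of fractions.*

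**Proof:** We use the following result of Siegelmann and Sontag [SiS95]. There is a map $\tau(\theta)=\mathrm{sat}(A\theta+a)$ with rational data and componentwise saturation that simulates a universal Turing machine. From each input one can compute a rational $\theta\in[0,1]^k$ such that a designated coordinate of $\tau^j(\theta)$ is zero for all $j$ exactly when the machine does not halt.

Apply Theorem 1(a) with $\rho=1/2$ and with $\psi$ equal to that coordinate. Rationality of the limit follows from Proposition 2(a). **Q.E.D.**

Finally, both parts of Proposition 2 can fail for smooth costs that are arbitrarily close to quadratic.

**Corollary 3.** *Let $\epsilon\in(0,1)$. Each of the following occurs for some problem (2.2) satisfying Assumptions A and B, with $g\in C^\infty(\Re^m)$ and $\|\nabla^2g-I\|\le\epsilon$.*

*(a) For a prescribed $\alpha\in(0,1)$, the restriction of $\Phi$ to a segment is $\alpha$-Hölder at no point.*

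*(b) For a prescribed $p$, the image under $\Phi$ of a segment, projected onto $p$ of the coordinates, is a full $p$-dimensional cube.*

**Proof:** (a) Choose $\rho\in(2^{-\alpha},1)$ and $\tau(\theta)=\psi(\theta)=\Lambda(2\theta)$. Theorem 1(b) gives the Takagi–Landsberg series $\sum_j\rho^j\Lambda(2^{j+1}\theta)$ (see [AlK11]).

On a dyadic interval of length $2^{-j}$, the value of this series at the midpoint exceeds the mean of its endpoint values by $\rho^j$. Every $\theta$ is therefore within $2^{-j}$ of a point where the value differs by at least $\rho^j/2$. This proves (a).

(b) We use Schoenberg's curve [Sch38]. Take $\rho=1/2$ and

$$
\tau(\theta)=\Lambda(3^p\theta),\qquad \psi_i(\theta)=\mathrm{sat}\big(3\Lambda(3^{i-1}\theta)-1\big),\quad i=1,\dots,p.
$$

If $\theta=\sum_{k\ge0}2\varepsilon_k3^{-k-1}$ with $\varepsilon_k\in\{0,1\}$, then $\psi_i(\tau^j(\theta))=\varepsilon_{pj+i-1}$. The binary digits of the $p$ sums can thus be prescribed independently, so their range is $[0,2]^p$. **Q.E.D.**

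## 6. Extensions

The unconstrained variables in Theorem 1 are only a convenience, and the parameter can be moved from the starting point into the data. By Proposition 1, the trajectories from $x^0(\theta)$ are uniformly bounded. Let $\hat x$ be zero in the constrained coordinates and sufficiently large in the others. Since $x^0(\theta)$ also vanishes in the constrained coordinates, the substitution $x'=x-x^0(\theta)+\hat x$ turns these trajectories into trajectories for

$$
\text{Minimize } \ g(E^Tx'-d(\theta))\quad\text{subject to } \ x'\ge0,
$$

where $d(\theta)=E^T(\hat x-x^0(\theta))$. They all start at $\hat x$.

The phenomena of Section 5 therefore also occur with a fixed starting point and a varying right-hand side. In the quadratic case, the problem is ordinary nonnegative least squares. Its solution set $\{x'\ge0\mid E^Tx'=d(\theta)\}$ is Lipschitz continuous in $\theta$ [Hof52], so the irregularity is due entirely to the algorithm.

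The examples are specially constructed, and we make no claim about generic data. The measure in Corollary 1 is length along a segment. We have not determined the least $n$ for which Theorem 2 holds, nor whether Corollary 3 has an analogue for the entropy costs treated in [LuT92].

## Appendix A. Proof of Proposition 1

The rate estimate follows the standard error bound argument (cf. [LuT92], [WaL14]). We give it because we need constants that are uniform in the starting point.

Fix $x^*\in\mathcal X^*$, and put $d^*=\nabla f(x^*)$. For $x\in\mathcal X$ and $t=E^Tx$,

$$
f(x)-f^*=\big[g(t)-g(t^*)-\langle\nabla g(t^*),t-t^*\rangle\big]+\langle d^*,x-x^*\rangle.
$$

Both terms are nonnegative, and the first is convex in $t$ with its only zero at $t^*$. Under either hypothesis on $\zeta$, the set $E^T\mathcal X_\zeta$ therefore lies in a closed ball on which $\nabla^2g$ is bounded and uniformly positive definite. Consequently, on $\mathcal X_\zeta$,

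$$
\|E^Tx-t^*\|^2+\langle d^*,x-x^*\rangle^2\le K_1(f(x)-f^*).
$$

Within $\mathcal X$, the left side vanishes exactly on $\mathcal X^*$. Hoffman's theorem [Hof52] bounds the distance to a nonempty polyhedron by a constant times the residual of its defining linear system. Hence

$$
\mathrm{dist}(x,\mathcal X^*)^2\le K_2(f(x)-f^*),\qquad x\in\mathcal X_\zeta. \tag{A.1}
$$

Let $x^{(i)}$ be the point reached from $x\in\mathcal X_\zeta$ after $i$ coordinate steps, and put $x^+=T(x)$. These points lie in $\mathcal X_\zeta$ and satisfy

$$
\partial_if(x^{(i)})(y_i-x_i^+)\ge0,\qquad y\in\mathcal X. \tag{A.2}
$$

Taking $y=x$ and using strong convexity along each coordinate gives

$$
\|x^+-x\|^2\le K_3(f(x)-f(x^+)). \tag{A.3}
$$

Taking for $y$ the optimal solution nearest to $x^+$ gives

$$
f(x^+)-f^*\le\sum_i\big(\partial_if(x^+)-\partial_if(x^{(i)})\big)(x_i^+-y_i)\le K_4\|x^+-x\|\,\mathrm{dist}(x^+,\mathcal X^*).
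$$

Together with (A.1) and (A.3), this yields $f(x^+)-f^*\le K_5(f(x)-f(x^+))$. The optimality gap therefore contracts by the factor $\rho^2=K_5/(1+K_5)$. By (A.3), $\|x^{r+1}-x^r\|\le\sqrt{K_3\zeta}\,\rho^r$, and summation gives the first part of (2.1).

Now let $x',y'$ result from minimizing over coordinate $i$ at $x,y\in\mathcal X_\zeta$. Their optimality conditions imply

$$
(\partial_if(x')-\partial_if(y'))(x_i'-y_i')\le0.
$$

If $\bar M$ is the average of $\nabla^2f$ on the segment joining $x'$ and $y'$, it follows that

$$
\bar M_{ii}|x_i'-y_i'|\le\sum_{j\ne i}|\bar M_{ij}|\,|x_j-y_j|.
$$

The entries of $\bar M$ are bounded, and $\bar M_{ii}$ is bounded away from zero. This proves the second part of (2.1).

For a quadratic cost with Hessian $M$, we have $|M_{ij}|\le\sqrt{M_{ii}M_{jj}}$. Each step then has Lipschitz constant at most $n$ in the norm $\max_i\sqrt{M_{ii}}\,|x_i|$, so $L=n^n$ suffices.

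Finally, suppose that $0<\|x-y\|\le1$, and choose $r$ with $(\rho/L)^{r+1}<\|x-y\|\le(\rho/L)^r$. For the stated exponent $\alpha$ we have $(\rho/L)^\alpha=\rho$, and (2.1) gives

$$
\|\Phi(x)-\Phi(y)\|\le3K\rho^r\le(3K/\rho)\|x-y\|^\alpha.\qquad\textbf{Q.E.D.}
$$

## Appendix B. Proof of Proposition 2

Write $\nabla f(x)=Mx+b'$, and let $d^*$ be the common value of this gradient on $\mathcal X^*$. As in [LuT92], let $B$ be the lower triangular part of $M$, including the diagonal. Since $B+B^T=M+\mathrm{diag}(M)$, we have $\langle v,Bv\rangle>0$ for $v\ne0$.

Consider a trajectory with limit $x^\infty$, and put

$$
F=\{i\mid l_i<x_i^\infty<c_i\},\qquad \mathcal N_F=\{v\mid Mv=0,\ v_i=0\text{ for }i\notin F\}.
$$

There is an $r_0$ such that the coordinates in $F$ lie strictly between their bounds for all $r\ge r_0$. For such $r$, the optimality conditions give

$$
\big(B(x^{r+1}-x^r)+M(x^r-x^\infty)\big)_i=0,\qquad i\in F.
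$$

Multiplying by $v\in\mathcal N_F$ and summing over $r$ yields the conservation law

$$
\langle v,B(x^\infty-x^{r_0})\rangle=0,\qquad v\in\mathcal N_F. \tag{B.1}
$$

This holds however often the other coordinates leave and return to their bounds. In the unconstrained case it is the classical description of the limit (cf. [Kel65]).

The equation $Mx+b'=d^*$, together with the bounds attained by $x^\infty$, defines a translate of $\mathcal N_F$. Since $B$ is positive definite, (B.1) selects exactly one point of this translate, and that point depends affinely on $x^{r_0}$. Thus

$$
\Phi(x^0)=\Pi(T^{r_0}(x^0)), \tag{B.2}
$$

where $\Pi$ is one of finitely many affine maps, determined by the attained bounds. Each power of $T$ has finitely many affine pieces, so (B.2) gives the countable family in (a).

For rational data, $d^*$ is rational. Indeed, the optimality conditions for a fixed set of attained bounds define a rational polyhedron, which contains a rational point if it is nonempty. The maps $\Pi$ and the pieces of $T$ are then rational as well.

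For (b), choose a point in the relative interior of the segment at which $F$ has the largest cardinality. By continuity of $\Phi$, the set $F$ and the attained bounds are the same at nearby points of the segment. By the uniform convergence in (2.1), a single $r_0$ serves for all sufficiently near points. On this neighborhood, (B.2) has finitely many affine pieces, and one of them contains a nondegenerate subsegment. **Q.E.D.**
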